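# DISPLACEMENT RIGIDITY: FIXED POINTS OF JOINT REWARD ALIGNMENT AND DISTILLATION IN FEW-STEP GENERATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Displacement Matching trains a few-step generator by adding two updates to its prediction head: a posterior covariance meant to raise a reward, and a posterior-mean difference meant to hold the student near a teacher. We prove that, with exact posterior means and unrestricted regression, these updates cannot balance. For every teacher law, every bounded advantage that is nonconstant under it, and every student, their sum is nonzero almost everywhere at each intermediate noise level. If the advantage is continuous and the step sizes are not summable, convergence of the output law forces the heads to diverge. We then determine how a fixed point can be restored. Among all targets computed from one noised sample, its reward and the two posterior means, only one keeps a prescribed nonconstant reward tilt stationary for every teacher and reward, up to preconditioning and a zero-mean term. It weights the teacher's residual by the *inverse* tilt and needs no student denoiser. Finally, a fixed point need not attract. In one dimension, for every schedule with at least two steps, pure distillation is unstable at the exact flow map for a dense set of teachers.

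## 1 INTRODUCTION

Post-training a few-step generator should raise a reward while keeping the samples close to a teacher. Displacement Matching (DM; Anonymous, 2027) expresses both goals as changes of a posterior mean under forward noising, and its best-performing variant regresses on their sum. Its analysis describes one small reward update and identifies the teacher as the only fixed point of pure distillation. Two questions remain. Which law does joint training aim at? And does training approach a fixed point when there is one?

We study these questions at the population level, with exact posterior means and unrestricted heads. A natural guess is that joint training settles at a compromise, such as an exponential tilt of the teacher. We show that for a bounded advantage that is nonconstant under the teacher, no law is stationary.

Our key observation is that the two displacements have different singularities when the noisy input is made complex. Along any line, the reward displacement is the derivative of a meromorphic function, so its poles have order at least two. The teacher displacement is a difference of logarithmic derivatives, so its poles are simple. The two can cancel only if neither has poles. For bounded advantages, a growth estimate then makes both vanish.

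Our contributions are:

1. We prove that a bounded reward displacement never cancels a nonzero teacher displacement at an intermediate noise level. This holds in every dimension, for arbitrary laws, and for guided teachers (Section 2.2).
2. For bounded continuous advantages, we show that joint training with nonsummable steps cannot converge in both its output law and its heads. For compactly supported teachers and at least three steps, the smallest attainable displacement has exact order $\beta^2$ at reward strength $\beta\le1$ (Section 2.3).
3. We classify the single-sample, single-level targets that keep a prescribed reward tilt stationary. One of them has the KL-regularized optimum as its unique fixed point (Section 2.4).
4. We show that pure distillation is unstable for a dense set of one-dimensional teachers, for any schedule with at least two steps (Section 2.5).

## 2 ANALYSIS

### 2.1 Deployed Student and Joint Update

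Fix a prompt and a schedule $(\alpha_{t_k},\sigma_{t_k})$ with $K\ge2$ steps. Put $u_k=\alpha_{t_k}/\sigma_{t_k}$, so that $0=u_0<\dots<u_{K-1}<\infty$, and let $\tau_k=u_{k+1}-u_k$. In the coordinates $y_k=x_{t_k}/\sigma_{t_k}$, the DM sampler with heads $f_k$ is

$$y_0\sim\mathcal N(0,I_d),\qquad y_{k+1}=y_k+\tau_kf_k(y_k)\quad(k\le K-2),\qquad X=f_{K-1}(y_{K-1}).\tag{1}$$

For $X\sim p$, the training query is $Y_k=u_kX+Z$ with independent $Z\sim\mathcal N(0,I_d)$. Write $p_k$ for its density and $\mu_{p,k}(y)=\mathbb E_p[X\mid Y_k=y]$. We call the levels $k\ge1$ *informative*. Their posterior means exist for every law. At level $0$ we assume finite first moments. We drop $k$ when it is fixed.

The teacher supplies a field $\mu_T$. Unless stated otherwise, $\mu_T=\mu_q$ for a teacher law $q$. For an advantage $A$, the joint target is $A(X)(X-\mu_p)+\mu_T-\mu_p$ (Anonymous, 2027, Eq. 16). Its conditional mean is

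$$\Delta_{p,k}(y)=\operatorname{Cov}_p\big(A(X),X\mid Y_k=y\big)+\mu_{T,k}(y)-\mu_{p,k}(y).\tag{2}$$

If $p^n$ is the output law in round $n$, unrestricted regression with step size $\eta_n>0$ gives

$$f_k^{n+1}=f_k^n+\eta_n\Delta_{p^n,k}.\tag{3}$$

Pure distillation is the case $A=0$. A law is a *fixed point at level $k$* if the conditional mean of the target vanishes almost everywhere at that level.

### 2.2 From Posterior Displacements to Entire Functions

Fix an informative level $u=u_k$. For a finite signed measure $\nu$, define

$$L_\nu(z)=\int e^{u z\cdot x-u^2|x|^2/2}\,\nu(dx),\qquad z\in\mathbb C^d.\tag{4}$$

Then $\mathbb E_p[A\mid Y_k=y]=L_{Ap}(y)/L_p(y)$, and differentiation gives

$$\mu_p=\frac1u\nabla\log L_p,\qquad \operatorname{Cov}_p(A,X\mid Y_k=\cdot)=\frac1u\nabla\frac{L_{Ap}}{L_p}.\tag{5}$$

The first field is the gradient of a logarithm, and the second is the gradient of a quotient. Comparing their poles yields the following result.

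**Theorem 1 (Displacement rigidity).** *Fix an informative level, a law $p$ on $\mathbb R^d$, and $A\in L^1(p)$. Let $\mu_T=\sum_ic_i\mu_{q^i}$ be a finite real combination of posterior means. Suppose that $\Delta_{p,k}$ vanishes on a set of positive Lebesgue measure.*

1. *The function $y\mapsto\mathbb E_p[A\mid Y_k=y]$ is a polynomial of degree at most two.*
2. *If $A$ is bounded, then $A$ is $p$-almost surely constant and $\mu_p=\mu_T$.*

*In particular, let $\mu_T=\mu_q$, and let $A$ be bounded and not $q$-almost surely constant. Then $\Delta_{p,k}\ne0$ almost everywhere for every law $p$, so joint training has no fixed point.*

The linear combinations include classifier-free guidance. The advantage may also depend on the student. Clipped or group-standardized advantages are therefore covered, because averaging over the other members of an independent group leaves a bounded function of $X$.

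**Remark 1 (Why the tilts do not add).** The full difference $\mu_q-\mu_p$ is the displacement from $p$ to $q$. A partial move to $(1-\eta)p+\eta q$ has displacement

$$\frac{\eta q_k}{(1-\eta)p_k+\eta q_k}(\mu_q-\mu_p).$$

Scaling the full displacement by $\eta$ omits a density ratio at first order. Theorem 1, applied to $-A$, shows that when $p\ne q$ no bounded advantage produces this scaled field.

The same equation arises in multi-step training. AdvantageFlow (Kveton et al., 2026) minimizes

$$\mathbb E\big[A|f-X|^2+\gamma|f-f_{\rm old}|^2+\lambda|f-f_{\rm ref}|^2\big]$$

over samples from the rollout law $p$. Its variance-reduction analysis assumes $f_{\rm old}=\mu_p$.

**Corollary 1 (Reference regularization).** *Let $\lambda>0$ and $f_{\rm ref}=\mu_q$, and let $A$ be bounded and not $q$-almost surely constant. If $f=f_{\rm old}$ is a pointwise stationary point of this loss at an informative level, then $f\ne\mu_p$ almost everywhere at that level.*

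### 2.3 Why Joint Training Cannot Settle

The output law could converge even though the heads keep moving. DM's analysis assumes *forward consistency*: the state $y_k$ visited by the sampler has the law of the query $Y_k$. The next result shows that convergence of the output law destroys this property.

**Theorem 2 (Divergence of the heads).** *Let $q$ be any teacher law, and let $A$ be bounded, continuous and nonconstant on $\operatorname{supp}q$. Run Eq. (3) from any heads, with $S_n=\sum_{i<n}\eta_i\to\infty$. If $p^n$ converges weakly to a law $p$, then at every informative level*

$$f_k^n(y)/S_n\longrightarrow\Delta_{p,k}(y)\ne0\qquad\text{for almost every }y.$$

*Moreover, the total variation distance between the laws of $y_{K-1}$ and $Y_{K-1}$ tends to $1$.*

An obstruction in the complex plane might be exponentially small on real inputs. With two informative levels it already appears at second order. For $A=\beta R$, define the smallest attainable displacement

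$$\mathcal R(\beta)=\inf_p\ \max_{1\le k<K}\|\Delta_{p,k}\|_{L^2(p_k)},$$

where the infimum is over all laws.

**Theorem 3 (Size of the residual).** *Let $q$ have compact support, and let $R$ be bounded, continuous and nonconstant on $\operatorname{supp}q$. Then $\mathcal R(\beta)>0$ for every $\beta>0$. If $K\ge3$, there are $c,C>0$, depending on $q$, $R$ and the schedule, such that*

$$c\beta^2\le\mathcal R(\beta)\le C\beta^2\qquad(0<\beta\le1).$$

Under these assumptions, every round moves some head by at least $\eta_n\mathcal R(\beta)$ in the training norm.

### 2.4 Displacement Estimators That Admit a Fixed Point

In this subsection, rewards are measurable with values in $[0,1]$. Consider the targets

$$\widehat\Delta=a(R)\,(X-\mu_p)+b(R)\,(\mu_q-\mu_p),\tag{6}$$

where $a,b$ are fixed bounded measurable functions and $\inf b>0$. Joint DM has $a(r)=\beta r$ and $b=1$. If $a$ is constant, the only fixed point is $q$, whatever the reward.

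**Theorem 4 (Classification of joint targets).** *Fix an informative level.*

1. *If $a+b$ equals a constant $\kappa$, then*
$$\widehat\Delta=b(R)\,(\mu_q-X)+\kappa\,(X-\mu_p).\tag{7}$$
*For every teacher and reward, its unique fixed point is $p\propto q/b(R)$. This law is a fixed point at all levels simultaneously.*
2. *If neither $a$ nor $a+b$ is constant, there are a two-point teacher and a two-valued reward for which Eq. (6) has no fixed point.*
3. *Let $b$ be nonconstant, and let $\Gamma(y,\mu,\mu',x,r)\in\mathbb R^d$ be any function. Suppose that, for every finitely supported $q$, every reward and every $y$, the law $p\propto q/b(R)$ satisfies*
$$\mathbb E_p\big[\Gamma(y,\mu_p(y),\mu_q(y),X,R(X))\mid Y_k=y\big]=0.$$
*Then there are matrices $M_1,M_2$, depending only on $(y,\mu,\mu')$, such that*
$$\Gamma=M_1\,b(r)(\mu'-x)+M_2\,(x-\mu).\tag{8}$$

Taking $b(r)=e^{-\beta r}$ and $\kappa=0$ gives the target

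$$\widehat\Delta=e^{-\beta R(X)}\big(\mu_q(Y_k)-X\big).$$

Its unique fixed point is $p\propto e^{\beta R}q$, the maximizer of $\beta\,\mathbb E_pR-\mathrm{KL}(p\|q)$. It undoes the tilt on the student's samples and compares the result with the teacher. It uses only reward values and the teacher's denoiser. The student's posterior mean enters Eq. (7) only as a control variate.

A smaller change also restores a fixed point. For $0<\beta<1$, replace $\mu_p$ by $\mu_q$ inside DM's reward residual:

$$\widehat\Delta=\beta R\,(X-\mu_q)+\mu_q-\mu_p.$$

This is Eq. (7) with $b(r)=1-\beta r$ and $\kappa=1$, so its fixed point is $p\propto q/(1-\beta R)$.

**Remark 2 (The price of the exponential tilt).** For $b(r)=e^{-\beta r}$ with $\beta>0$, a target of the form (8) is polynomial in $r$ only if $M_1=0$. Its conditional mean then vanishes for every student. Exponential weights are thus unavoidable in this class. At the fixed point they satisfy $\mathbb E_pb^2/(\mathbb E_pb)^2=\mathbb E_qe^{\beta R}\,\mathbb E_qe^{-\beta R}$. Targets that use several noise levels, density ratios or teacher samples lie outside the class.

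### 2.5 Stability of the Teacher Fixed Point

For a constant reward, the conditional mean of Eq. (6) is a positive multiple of the pure distillation update. The teacher is then the unique fixed point (Anonymous, 2027, Proposition 1). We test its stability at the teacher's exact probability-flow heads, where both consistency assumptions of DM hold. Write $W_1,W_2$ for the Wasserstein distances.

**Theorem 5 (Unstable teachers are dense).** *Let $d=1$, and fix any schedule with $K\ge2$ and any $\Lambda>0$. The finitely supported teachers with the following property are $W_2$-dense among laws of finite variance.*

*There are $c>0$ and a smooth compactly supported function $\chi$ such that the following holds for all small $\delta>0$ and all $\eta\in(0,1]$. Start from the exact flow-map heads, add $\delta\chi$ to the last head, and run pure distillation with step size $\eta$. Then*

$$W_1(p^n,q)\ge c\,\delta\,(1+\Lambda\eta)^n$$

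*until $W_1(p^n,q)\ge c$.*

The proof adds a rare, distant atom to a given teacher. The last step sends to this atom some inputs that the posterior still assigns to the other atoms. On those inputs the update reinforces an error in the atom's position. The escape distance $c$ depends on the teacher and can be very small. The theorem rules out a general local stability guarantee, but does not assert a large loss of sample quality.

## 3 A SOLVABLE CASE

The behavior in Theorem 2 can be computed explicitly for a quadratic reward, which is unbounded and so needs its own argument. Take $q=\mathcal N(0,1)$ and $A(x)=-\beta x^2/2$ with $\beta>0$. Linear heads remain linear. Write the steps as $y_{k+1}=g_ky_k$ and $X=g_{K-1}y_{K-1}$, so the output precision is $\rho=\prod_kg_k^{-2}$. Set $\tau_{K-1}=1$. In continuous training time $s$, Eq. (3) becomes

$$\dot g_k=\tau_ku_k\left[\frac1{1+u_k^2}-\frac1{\rho+u_k^2}-\frac{\beta}{(\rho+u_k^2)^2}\right].\tag{9}$$

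Level $k\ge1$ is stationary at the root $\rho_k>1$ of $(\rho-1)(\rho+u_k^2)=\beta(1+u_k^2)$. The levels disagree, since $\rho_1<\dots<\rho_{K-1}<1+\beta$.

**Proposition 1 (Convergent outputs, divergent states).** *In this model, let $K\ge3$ and start from the teacher's exact flow maps. Under Eq. (9), $\rho\to\rho_{K-1}$, while the standard deviation of $y_{K-1}$ grows as $\Theta(s^{K-2})$.*

*If $\beta<1$ and we instead regress the head increment on $\mu_q-X$ with weight $e^{-A(X)}$, then $\rho\to1+\beta$ and every gain has a finite positive limit.*

With four steps, the additive objective therefore produces converging samples while the inputs to its last step grow quadratically. Inverse weighting reaches the KL-regularized optimum with bounded gains.

## 4 RELATED WORK

**Forward-process RL.** DiffusionNFT (Zheng et al., 2025) and MeanFlowNFT (Huang et al., 2026) prove improvement for one idealized update. Luo (2026) and Wan et al. (2026) study failures caused by the gap between a network and the denoiser of its own samples. Theorems 1–3 assume that this denoiser is known exactly. The covariance formula (5) is standard. Tilt Matching (Potaptchik et al., 2025) uses weighted residual identities to pass from a law to its tilt, and Eq. (7) reads such an identity in reverse. Our contribution there is the necessity proved in parts 2 and 3 of Theorem 4.

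**Score combinations and distillation.** Sums of noisy scores generally differ from the scores of the corresponding products of laws (Du et al., 2023; Bradley & Nakkiran, 2024). Goyal & Yadav (2026) analyze the related failure for tempering. Such comparisons exclude a particular candidate law, whereas Theorem 1 excludes every law. Kim et al. (2026) exhibit a spurious stationary point of the distribution-matching objective (Yin et al., 2024). Theorem 5 concerns the correct stationary point under DM's different update.

**Proof techniques.** Using Hadamard's theorem to characterize probability laws goes back to Cramér (1936). Analytic continuation of a stationarity condition for a Gaussian channel goes back to Smith (1971). Part 3 of Theorem 4 adapts Osband's principle for identification functions (Dimitriadis et al., 2024).

## 5 CONCLUSION

In the population model, adding a bounded reward displacement to a teacher displacement defines no compromise law. The two terms can vanish together only by vanishing separately. Within the class of single-sample targets we studied, inverse weighting of the teacher residual is the only way to make a prescribed tilt stationary. Even an exact fixed point can be unstable under a finite-step sampler.

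These results do not contradict gains over a finite training budget, and a restricted network may have stationary parameters. We prove convergence of inverse weighting only in the setting of Proposition 1. Identifying broader classes of teachers for which it converges remains open.

## REFERENCES

Anonymous. Displacement Matching: One objective for reward alignment and distillation in few-step generators. Submission to *ICLR*, 2027.

A. Bradley and P. Nakkiran. Classifier-free guidance is a predictor-corrector. arXiv:2408.09000, 2024.

H.-B. Chen, S. Chewi, and J. Niles-Weed. Dimension-free log-Sobolev inequalities for mixture distributions. *Journal of Functional Analysis*, 281, 2021.

H. Cramér. Über eine Eigenschaft der normalen Verteilungsfunktion. *Mathematische Zeitschrift*, 41, 1936.

T. Dimitriadis, T. Fissler, and J. Ziegel. Osband's principle for identification functions. *Statistical Papers*, 65, 2024.

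Y. Du et al. Reduce, reuse, recycle: Compositional generation with energy-based diffusion models and MCMC. In *ICML*, 2023.

K. Goyal and S. Yadav. Tempering does not commute with diffusion: Posterior-covariance geometry of noisy scores. arXiv:2611.41505, 2026.

R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *Journal of Statistical Physics*, 46, 1987.

Y. Huang, X. Zhou, J. Zhang, L. Bo, and T. Pang. MeanFlowNFT: Bringing forward-process RL to average-velocity generators. arXiv:2607.15273, 2026.

J. Kim et al. sDMD: Sinkhorn distribution matching distillation. arXiv:2610.39889, 2026.

B. Kveton, A. Rao, S. Mukherjee, K. K. Singh, and V. D. Lai. AdvantageFlow: Regularized advantage-weighted RL in flow models. arXiv:2605.26013, 2026.

Y. Luo. Reinforcing diffusion models by instantaneous trajectory distribution matching. arXiv:2611.30986, 2026.

P. Potaptchik, C.-K. Lee, and M. S. Albergo. Tilt matching for scalable sampling and fine-tuning. arXiv preprint, 2025.

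J. G. Smith. The information capacity of amplitude- and variance-constrained scalar Gaussian channels. *Information and Control*, 18, 1971.

E. M. Stein and R. Shakarchi. *Complex Analysis*. Princeton University Press, 2003.

Z. Wan et al. DiffusionART: Efficient, stable and scalable reinforcement of diffusion models. arXiv:2610.12572, 2026.

T. Yin et al. One-step diffusion with distribution matching distillation. In *CVPR*, 2024.

K. Zheng et al. DiffusionNFT: Online diffusion reinforcement with forward process. arXiv:2509.16117, 2025.

## A PROOF OF DISPLACEMENT RIGIDITY

### A.1 Analytic preliminaries

**Lemma 1 (The transform).** *At an informative level, $L_\nu$ is entire, determines $\nu$, and satisfies $|L_\nu(z)|\le|\nu|(\mathbb R^d)\,e^{|z|^2/2}$. If $p^n\to p$ weakly and $A$ is bounded and continuous, then $\mathbb E_{p^n}[A\mid Y_k=\cdot]$ and $\Delta_{p^n,k}$ converge locally uniformly to their values at $p$. Also, $p^n_k\to p_k$ pointwise and in $L^1$.*

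*Proof.* Completing the square bounds the modulus of the integrand in Eq. (4) by $e^{|\operatorname{Re}z|^2/2}$. This gives the growth bound and holomorphy. On imaginary arguments, $L_\nu$ is a rescaled Fourier transform of $e^{-u^2|x|^2/2}\nu$, so it determines $\nu$.

Weak convergence gives pointwise convergence of $L_{p^n}$ and $L_{Ap^n}$. By Montel's theorem, the convergence is locally uniform, together with all derivatives. Now use Eq. (5) and the positivity of $L_p$ on $\mathbb R^d$. Finally, $p_k=\phi L_p$, where $\phi$ is the standard Gaussian density, and Scheffé's lemma gives convergence in $L^1$. □

We use Hadamard's factorization theorem (Stein & Shakarchi, 2003, Chapter 5). Suppose that $F$ is entire, $F(0)\neq0$ and $|F(z)|\le Ce^{C|z|^2}$. Then its zeros $\zeta$, counted with multiplicity, satisfy $\sum|\zeta|^{-3}<\infty$, and

$$F(z)=e^{g(z)}\prod_\zeta(1-z/\zeta)\,e^{z/\zeta+z^2/(2\zeta^2)}$$

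for a polynomial $g$ of degree at most two. Consequently,

$$\frac{F'(z)}{F(z)}=g'(z)+\sum_\zeta\frac{z^2}{\zeta^2(z-\zeta)},\tag{10}$$

and the series converges absolutely away from the zeros.

### A.2 Proof of Theorem 1 and Corollary 1

The field $\Delta_{p,k}$ is real analytic. Since it vanishes on a set of positive measure, it vanishes everywhere.

Fix $y,e\in\mathbb R^d$. Let $P(z)$, $N(z)$ and $Q_i(z)$ be the values of $L_p$, $L_{Ap}$ and $L_{q^i}$ at $y+ze$. By Eq. (5),

$$\Big(\frac NP\Big)'=\frac{P'}P-\sum_ic_i\frac{Q_i'}{Q_i}\tag{11}$$

for real $z$. The identity theorem extends this to an identity of meromorphic functions on $\mathbb C$.

Every pole of the left side has order at least two. Every pole of the right side is simple. Hence neither side has a pole. Taking residues shows that at each $\zeta\in\mathbb C$,

$$\operatorname{ord}_\zeta P=\sum_ic_i\operatorname{ord}_\zeta Q_i.$$

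Apply Eq. (10) to $P$ and to each $Q_i$, which are positive at $0$. The series cancel in Eq. (11), leaving a polynomial of degree at most one. Thus $m=L_{Ap}/L_p$ has degree at most two on every real line. All its third directional derivatives vanish, which proves part 1.

If $A$ is bounded, then $m$ is bounded on $\mathbb R^d$ and hence equals a constant $c$. Then $L_{(A-c)p}=0$, so $A=c$ holds $p$-almost surely by Lemma 1. The covariance in Eq. (2) vanishes, and $\mu_p=\mu_T$.

If $\mu_T=\mu_q$, this makes $L_p/L_q$ constant. Lemma 1 and normalization give $p=q$, so $A$ is $q$-almost surely constant. This proves the last assertion.

For Corollary 1, stationarity at $f=f_{\rm old}$ reads

$$\mathbb E_p[A(X-f)\mid Y_k]+\lambda(\mu_q-f)=0.$$

Wherever $f=\mu_p$, the left side is $\lambda$ times Eq. (2) with advantage $A/\lambda$. By Theorem 1, that set is null. □

## B PROOFS FOR JOINT TRAINING

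### B.1 Proof of Theorem 2

By continuity, $A$ is not $q$-almost surely constant. Lemma 1 gives $\Delta_{p^n,k}\to\Delta_{p,k}$ pointwise. Weighted averages have the same limit, so

$$\frac{f_k^n-f_k^0}{S_n}=\frac1{S_n}\sum_{i<n}\eta_i\Delta_{p^i,k}\longrightarrow\Delta_{p,k}.$$

This limit is nonzero almost everywhere by Theorem 1.

Let $E_n=\{y:|f^n_{K-1}(y)|\le\sqrt{S_n}\}$. By Eq. (1), the visited state lies in $E_n$ with probability $p^n(|x|\le\sqrt{S_n})$. This tends to $1$ by tightness. On the other hand, $\mathbf 1_{E_n}\to0$ almost everywhere and $p^n_{K-1}\to p_{K-1}$ in $L^1$. The query therefore lies in $E_n$ with probability tending to $0$. □

### B.2 Proof of Theorem 3

Write $m_k=\mathbb E_p[R\mid Y_k=\cdot]$ and $\varepsilon=\max_{k\ge1}\|\Delta_{p,k}\|_{L^2(p_k)}$. Constants below are uniform in $p$ and in bounded ranges of $\beta$.

**Step 1: from displacements to densities.** A Gaussian convolution of a compactly supported law satisfies a log-Sobolev inequality (Chen et al., 2021). That is,

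$$\mathrm{KL}(\nu\|q_k)\le C\int|\nabla\log(\nu/q_k)|^2\,d\nu$$

for smooth positive densities $\nu$. Reweighting $q_k$ by a bounded factor $e^{\psi}$ and normalizing multiplies the constant by at most $e^{\sup\psi-\inf\psi}$ (Holley & Stroock, 1987).

By Eq. (5), $u_k\Delta_{p,k}=-\nabla\log\big(p_k/(q_ke^{\beta m_k})\big)$. Put $Z_k=\int q_ke^{\beta m_k}$. The two inequalities above and Pinsker's inequality give $\|p_k-q_ke^{\beta m_k}/Z_k\|_1\le C\varepsilon$. Since $m_k$ is bounded,

$$\|Z_ke^{-\beta m_k}p_k-q_k\|_1\le C\varepsilon.\tag{12}$$

**Step 2: positivity.** Suppose that $\varepsilon_n\to0$ along laws $p^n$ and strengths $\beta_n\to\beta>0$. By Eq. (12), $p^n_1(E)\le Cq_1(E)+C\varepsilon_n$ for every set $E$. The noisy laws are thus tight, and so are the $p^n$. Along a subsequence, $p^n\to p$ weakly. Lemma 1 and Fatou's lemma give $\Delta_{p,1}=0$, contrary to Theorem 1. Hence $\mathcal R$ is bounded away from zero on compact subsets of $(0,\infty)$.

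**Step 3: comparing two levels.** Let $K\ge3$ and suppose that the lower bound fails. By Step 2, there are $\beta_n\to0$ and laws $p^n$ with $\varepsilon_n=o(\beta_n^2)$.

Couple the queries by $Y_1=\varrho Y_2+\sqrt{1-\varrho^2}Z'$, where $\varrho=u_1/u_2$ and $Z'$ is independent standard Gaussian noise. Then $m_1(Y_1)=\mathbb E_p[m_2(Y_2)\mid Y_1]$. This channel contracts $L^1$ distance and maps $q_2$ to $q_1$. Apply it to Eq. (12) at level $2$, subtract Eq. (12) at level $1$, and multiply by $e^{\beta m_1}/Z_2$. This gives

$$\Big\|\mathbb E_p\big[e^{-\beta(m_2-m_1)}\mid Y_1\big]-Z_1/Z_2\Big\|_{L^1(p_1)}\le C\varepsilon.$$

The conditional expectation equals $1+\tfrac12\beta^2V_p+O(\beta^3)$ uniformly, where

$$V_p(y)=\operatorname{Var}_p\big(m_2(Y_2)\mid Y_1=y\big).$$

It follows that $\|V_{p^n}-c_n\|_{L^1(p_1^n)}\to0$ for some bounded constants $c_n$.

Eq. (12) also gives $p^n_1\to q_1$ in $L^1$. Characteristic functions then show that $p^n\to q$ weakly. By Lemma 1 and the boundedness of the channel density, $V_{p^n}\to V_q$ pointwise. Passing to a convergent subsequence of $c_n$ and using Fatou's lemma, we find that the continuous function $V_q$ is constant.

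**Step 4: the conditional variance is not constant.** Let $x^*$ have maximal norm in $\operatorname{supp}q$. It is the unique maximizer of $x\cdot x^*$ on this compact set. The posterior given $Y_1=sx^*$ therefore concentrates at $x^*$ as $s\to\infty$. By continuity of $R$,

$$V_q(sx^*)\le\operatorname{Var}_q(R\mid Y_1=sx^*)\longrightarrow0.$$

Thus $V_q\equiv0$. The conditional density of $Y_2$ given $Y_1$ is everywhere positive, so $\mathbb E_q[R\mid Y_2]$ is constant. Lemma 1 makes $R$ constant $q$-almost surely, a contradiction.

**Step 5: the upper bound.** Let $\mu^\lambda$ be the posterior mean under the law proportional to $e^{\lambda R}q$. Under that posterior,

$$\partial_\lambda\mu^\lambda=\operatorname{Cov}(R,X),\qquad \partial_\lambda^2\mu^\lambda=\mathbb E\big[(R-\mathbb ER)^2(X-\mu^\lambda)\big].$$

The second derivative is uniformly bounded because $q$ has compact support. At $p\propto e^{\beta R}q$,

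$$\Delta_{p,k}=\beta\,\partial_\lambda\mu^\lambda\big|_{\lambda=\beta}+\mu^0-\mu^\beta=\int_0^\beta\lambda\,\partial_\lambda^2\mu^\lambda\,d\lambda=O(\beta^2).\qquad\square$$

## C PROOF OF THEOREM 4

Write $m_a,m_b$ for the posterior means of $a(R),b(R)$ under $p$. The conditional mean of Eq. (6) is

$$u^{-1}\big[\nabla m_a+m_b\nabla\log(L_q/L_p)\big].\tag{13}$$

**Part 1.** Substituting $a=\kappa-b$ gives Eq. (7). Its conditional mean is $m_b(\mu_q-\mu_{\tilde p})$, where $\tilde p\propto b(R)p$. Since $m_b>0$, Eq. (5) and Lemma 1 show that this vanishes exactly when $\tilde p=q$. In that case it vanishes at every level.

**Part 2.** There are two reward values $r_0,r_1$ at which both $a$ and $a+b$ differ. Indeed, choose two values at which $a$ differs. If $a+b$ agrees on them, choose a third value at which $a+b$ differs. It also differs in $a$ from at least one of the first two.

Set $R(0)=r_0$ and $R=r_1$ elsewhere, and let $q=\tfrac12(\delta_0+\delta_{e_1})$. Suppose that $p$ is a fixed point, and put $w=p(\{0\})$. If $w=0$, then $m_a$ is constant and Eq. (13) gives $p=q$, a contradiction. So $w>0$.

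Write $a_i=a(r_i)$, $b_i=b(r_i)$, $P(z)=L_p(ze_1)$ and $Q(z)=L_q(ze_1)=\tfrac12(1+e^{uz-u^2/2})$. On this line,

$$m_a=a_1+(a_0-a_1)w/P,\qquad m_b=b_1+(b_0-b_1)w/P.$$

Setting Eq. (13) to zero gives the meromorphic identity

$$\frac{Q'}Q=\frac{P'\,(P-s)}{P\,(P-t)},\qquad s=\frac{w(a_1+b_1-a_0-b_0)}{b_1},\quad t=\frac{w(b_1-b_0)}{b_1}.$$

Our choice of $r_0,r_1$ ensures that $s\ne0$ and $s\ne t$.

The left side has no zeros, and all its poles are simple with residue $1$. Hence $P$ is nonconstant and omits the value $s$. By Hadamard's theorem, $P=s+e^g$ for a nonconstant polynomial $g$. Thus $P$ takes every other value infinitely often, while $P'$ has only finitely many zeros.

If $t=0$, a simple zero of $P$ gives a double pole on the right, which is impossible. If $t\ne0$, simple zeros of $P$ and of $P-t$ give poles with residues $s/t$ and $1-s/t$. These cannot both equal $1$.

**Part 3.** Fix $(y,\mu,\mu')$ and set

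$$V(x,r)=\big(b(r)(\mu'-x),\ x-\mu\big)\in\mathbb R^{2d}.$$

Suppose that a linear functional $(\xi,\zeta)$ is nonnegative on all these vectors. Its coefficient of $x$ must vanish, so $\zeta=b(r)\xi$ for every $r$. Since $b$ is nonconstant, $\xi=\zeta=0$.

The vectors therefore positively span $\mathbb R^{2d}$, and so does a finite subfamily $V_i=V(x_i,r_i)$. Positive spanning survives small perturbations. We may thus take the $x_i$ distinct and outside any prescribed finite set. Write $\Gamma_i=\Gamma(y,\mu,\mu',x_i,r_i)$.

Let $\pi_i>0$ be probabilities with $\sum\pi_iV_i=0$. Such weights exist because $-\sum V_i$ is a nonnegative combination of the $V_i$. Choose $p$ on the points $x_i$ with posterior $\pi$ at $y$. Set $R(x_i)=r_i$ and $q\propto b(R)p$. Then $\mu_p(y)=\mu$ and $\mu_q(y)=\mu'$, so the hypothesis gives $\sum\pi_i\Gamma_i=0$.

Every linear relation among the $V_i$ is a difference of two relations with strictly positive coefficients. The $\Gamma_i$ therefore satisfy every such relation, and $\Gamma_i=MV_i$ for a unique matrix $M$.

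Adding any pair $(x,r)$ with a new $x$ preserves positive spanning, so $\Gamma=MV$ holds there with the same $M$. To cover $x=x_i$ with other rewards, repeat the argument with a second family whose points avoid the $x_i$. That family has the same $M$ by the preceding sentence. This proves Eq. (8). □

## D PROOF OF THEOREM 5

### D.1 Expansion around a finitely supported teacher

Rescaling $x$ lets us assume $u_{K-1}=1$. Let $q=\sum_{j=1}^Jw_j\delta_{x_j}$ with $x_1<\dots<x_J$. Let $c_{k,j}$ be the quantile of $q_k$ at $w_1+\dots+w_j$, with $c_{k,0}=-\infty$ and $c_{k,J}=\infty$.

The probability-flow equation is $dy/du=\mu_q(y)$. Its right side has spatial derivative $u\operatorname{Var}(X\mid y)$, which is nonnegative and bounded for $u\le1$. The exact steps $F_k$, $k\le K-2$, are therefore smooth and Lipschitz, with

$$F_k(c_{k,j})=c_{k+1,j},\qquad F_k'=\frac{q_k}{q_{k+1}\circ F_k}\ge1.$$

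The exact last head equals $x_j$ on $I_j=(c_{K-1,j-1},c_{K-1,j})$.

Add $C^1$ perturbations $h=(h_k)$ to the heads, and put $\|h\|=\max_k\max(\|h_k\|_\infty,\|h_k'\|_\infty)$. Define the linear map $\ell(h)=(\theta_j,v_j)_{j\le J}$ by

$$v_j=\frac1{w_j}\int_{I_j}h_{K-1}\,q_{K-1},\qquad \theta_j=\frac{\Phi_{j-1}-\Phi_j}{w_j},\qquad \Phi_j=\sum_{k\le K-2}\tau_k\,q_{k+1}(c_{k+1,j})\,h_k(c_{k,j}),$$

where $\Phi_0=\Phi_J=0$. Here $v_j$ is the first-order shift of atom $j$, and $\theta_j$ is its relative change in mass.

With $\pi_j(y)$ the teacher's posterior weights at level $k$, define

$$H_k[\theta,v](y)=\sum_j\pi_j\big[v_j+(x_j-\mu_{q,k})\,\omega_j^0\big],\qquad \omega_j^0=\theta_j+u_k(y-u_kx_j)v_j.$$

Let $M=-\ell\circ H$, a $2J\times2J$ matrix. Write $\Delta[h]$ for the distillation displacements of the perturbed student.

**Lemma 2 (Finite-dimensional response).** *Let $\delta=\|h\|$ be small. The output law is $\sum_jw_j'\operatorname{Law}(x_j+\xi_j)$, where*

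$$|\xi_j|\le\delta,\qquad w_j'=w_j(1+\theta_j)+O(\delta^2),\qquad \mathbb E\xi_j=v_j+O(\delta^2).$$

*Moreover,*

$$\ell(\Delta[h])=M\ell(h)+O(\delta^2),\qquad \|\Delta[h]\|\le\delta+O\big(|\ell(h)|+\delta^2\big).\tag{14}$$

*The constants depend only on $q$ and the schedule.*

*Proof.* **The output law.** The perturbed steps remain increasing. Let $c_{k,j}+e_k$ be the level-$k$ preimage of $c_{K-1,j}$, so that $e_{K-1}=0$. Taylor expansion gives

$$q_k(c_{k,j})e_k=q_{k+1}(c_{k+1,j})\big(e_{k+1}-\tau_kh_k(c_{k,j})\big)+O(\delta^2).$$

Summing over $k$ shows that the mass to the left of this boundary changes by $-\Phi_j+O(\delta^2)$. This gives $w_j'$.

The variable $\xi_j$ is $h_{K-1}(y_{K-1})$ conditioned on $y_{K-1}\in I_j$. The state $y_{K-1}$ moves by $O(\delta)$ and changes cell with probability $O(\delta)$. This gives $\mathbb E\xi_j$.

**The posterior.** Fix a level $u>0$. The student's component weights are $\pi_j'\propto\pi_je^{\omega_j}$, where

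$$\omega_j=\log\frac{w_j'}{w_j}+\log\mathbb E\,e^{u(y-ux_j)\xi_j-u^2\xi_j^2/2}.$$

We have $|\omega_j|\le C\delta(1+|y|)$, and Hoeffding's lemma gives $\omega_j=\omega_j^0+O(\delta^2(1+y^2))$.

Consider the weights proportional to $\pi_je^{t\omega_j}$ for $t\in[0,1]$. For small $\delta$, all but the largest are $O(e^{-c|y|})$. Their derivatives of order $i=1,2$ in $t$ are thus $O(e^{-c|y|}\max_j|\omega_j|^i)$. Uniformly in $y$,

$$\pi_j'-\pi_j=\sum_i\pi_j\pi_i(\omega_j^0-\omega_i^0)+O(\delta^2)=O\big(|\ell(h)|+\delta^2\big).$$

The posterior mean $\bar\xi_j$ of $\xi_j$ within component $j$ satisfies $|\bar\xi_j|\le\delta$. Differentiating along the exponential tilt also gives $\bar\xi_j=v_j+O(\delta^2(1+|y|))$. Since the student's posterior mean is $\sum_j\pi_j'(x_j+\bar\xi_j)$, we obtain

$$\Delta_k[h]=-H_k[\ell(h)]+O\big(\delta^2(1+|y|)\big),\qquad |\Delta_k[h]|\le\delta+O\big(|\ell(h)|+\delta^2\big).$$

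The derivative of a posterior mean is $u$ times the posterior variance. The student's variance is

$$\operatorname{Var}_{\pi'}(x_j)+2\operatorname{Cov}_{\pi'}(x_j,\bar\xi_j)+O(\delta^2).$$

The covariance is $O(e^{-c|y|}\max_j|\bar\xi_j|)$. The variance therefore differs from the teacher's by $O(|\ell(h)|+\delta^2)$, uniformly in $y$.

At $u=0$, the same expansions hold with no dependence on $y$. Finally, $\ell$ involves only fixed point evaluations and integrals with Gaussian tails. Applying it gives Eq. (14). □

### D.2 A rare distant atom

Fix any finitely supported law $\bar q$. For large $D$, let $q=(1-\epsilon)\bar q+\epsilon\delta_D$, with $\epsilon$ determined by

$$(1-\epsilon)\,\mathbb P_{\bar q}(X+Z>D-1)=\epsilon\,\mathbb P(Z\le-1).$$

Then $x_J=D$ and $I_J=(D-1,\infty)$. Also $\epsilon=e^{-D^2/2+O(D)}$, so $W_2(q,\bar q)\to0$ as $D\to\infty$.

**Lemma 3 (One large entry).** *Multiply the coordinates $(\theta_j,v_j)_{j<J}$ by $D^8$ and the coordinate $\theta_J$ by $D^4$. In these coordinates, $M=\lambda\mathbf e\mathbf e^\top+E$, where $\mathbf e$ is the unit vector for $v_J$,*

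$$\lambda=\phi(1)\log D+O(1),\qquad \|E\|_{\infty\to\infty}\le C_0,$$

*and $C_0$ does not depend on $D$.*

*Proof.* **Boundaries.** Put $c_k=c_{k,J-1}$. Gaussian tail bounds and Mills' ratio give $c_k=D+O(1)$ and $q_k(c_k)\asymp\epsilon D$ at every level. For $k\le K-2$ we have $u_k<1$, so

$$\pi_J(c_k)=\frac{\epsilon\,\phi(c_k-u_kD)}{q_k(c_k)}\le e^{-cD^2}.$$

The other finite boundaries stay bounded. At those points, $\pi_J=O(\epsilon)$ and $\mu_{q,k}=O(1)$.

**The remaining entries.** Before rescaling, $|H_k|\le CD(D+|y|)$ on unit vectors. The conditional mean of $|Y_{K-1}|$ on each cell is $O(D)$. Hence every entry of $M$ is $O(D^3)$.

Entries whose row and column both have index less than $J$ are $O(1)$. For the rows $\theta_i$, this follows from the boundary estimates. For the rows $v_i$, use Cauchy–Schwarz together with

$$\int q_{K-1}\pi_j(x_j-\mu_q)^2\le\operatorname{Var}(q)=O(1),\qquad \int q_{K-1}\pi_j(y-x_j)^2=w_j.$$

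The columns $\theta_J$ and $v_J$ carry the factor $\pi_J$. Outside the row $v_J$, their entries are $O(e^{-c'D^2})$. This follows from the boundary estimates and the identity $q_{K-1}\pi_J=\epsilon\phi(y-D)$.

After rescaling, the block with indices less than $J$ is unchanged. Every other entry tends to zero, except the diagonal entry for $v_J$.

**The diagonal entry.** At the last level, $(\log\pi_J)'=D-\mu_q$. Put $G(z)=-\log\pi_J(D+z)$. Integration by parts gives

$$\lambda=-\int_{-1}^\infty\phi(z)\big[1-zG'(z)\big]\,dz=-\mathbb P(Z>-1)+\phi(1)G(-1)-\int_{-1}^\infty(1-z^2)\phi(z)G(z)\,dz.$$

The odds $(1-\pi_J)/\pi_J$ have order $D$ at $y=D-1$, so $G(-1)=\log D+O(1)$. To the right of this point, the odds decay exponentially at rate at least $D-x_{J-1}$. Hence $\int_{-1}^\infty G=O(D^{-1}\log^2D)$, which proves the claim. □

### D.3 Nonlinear escape

Choose $D$ so large that $\lambda-C_0-1\ge\max(\Lambda,C_0+1,3)$. Measure $\ell(h)$ in the rescaled maximum norm, and let $C_1\ge1$ bound the constants in Eq. (14). Write $s=v_J(h)$.

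Choose a nonzero smooth bump $\chi\ge0$ supported in $I_J$. The perturbation that adds $\delta\chi$ to the last head lies in the cone

$$|\ell(h)|=s>0,\qquad \|h\|\le Bs,$$

for a constant $B\ge C_1$ independent of $\delta$.

Take $s_0$ so small that $C_1B^2s_0\le1$ and Lemma 2 applies throughout the part of the cone with $s\le(\lambda+C_0+2)s_0$. Suppose that $h$ is in the cone and $s\le s_0$. By Eq. (14) and Lemma 3, the update $h^+=h+\eta\Delta[h]$ satisfies

$$|s^+-(1+\eta\lambda)s|\le\eta(C_0+1)s,\qquad \|h^+\|\le(1+3\eta)Bs.$$

Every other coordinate of $\ell(h^+)$ has modulus at most $(1+\eta(C_0+1))s$. Thus $h^+$ remains in the cone, and

$$(1+\Lambda\eta)s\le s^+\le(\lambda+C_0+2)s.$$

The coordinate $s$ therefore grows geometrically until it exceeds $s_0$.

Test the output law against a $1$-Lipschitz function that equals $x-D$ near $D$ and vanishes near the other atoms. Lemma 2 gives

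$$W_1(p^n,q)\ge w_J'\,\mathbb E\xi_J=\epsilon s+O(s^2).$$

After decreasing $s_0$, the right side is at least $\epsilon s/2$ up to and including the exit round. The initial value of $s$ is a fixed positive multiple of $\delta$, so the stated bound follows. Density follows because $\bar q$ was arbitrary and $D$ can be arbitrarily large. □

## E PROOF OF PROPOSITION 1

Under $\mathcal N(0,1/\rho)$, the posterior has mean $uy/(\rho+u^2)$ and variance $1/(\rho+u^2)$. Substitution in Eq. (2) gives Eq. (9). For $k\ge1$ and $\rho\ge1$, $\dot g_k$ has the sign of $\rho-\rho_k$. Also,

$$\frac{d}{ds}\log\rho=-2\sum_k\frac{\dot g_k}{g_k}.\tag{15}$$

The interval $[1,\rho_{K-1}]$ is therefore invariant. The gains grow at most linearly and their product is bounded below, so they stay positive for all time.

Fix $1\le k\le K-2$. On this interval, $\dot g_k$ is positive near the right endpoint, and $\dot g_{K-1}$ is negative except at that endpoint. For a large constant $\kappa$, it follows that $\dot g_k-\kappa\dot g_{K-1}\ge c>0$ throughout. Hence $g_k=\Theta(s)$.

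Since $g_0$ is constant, the standard deviation $\prod_{k\le K-2}g_k$ of $y_{K-1}$ is $\Theta(s^{K-2})$, and $g_{K-1}\to0$. For each $\varepsilon>0$, the right side of Eq. (15) then tends to $+\infty$ uniformly over $\rho\le\rho_{K-1}-\varepsilon$. Thus $\rho\to\rho_{K-1}$.

The weighted regression has conditional mean $\mu_q-\mu_{\tilde p}$, with $\tilde p=\mathcal N(0,1/(\rho-\beta))$. The bracket in Eq. (9) becomes

$$\frac1{1+u_k^2}-\frac1{\rho-\beta+u_k^2}.$$

At every level this is negative on $[1,1+\beta)$ and zero at $1+\beta$. The gains are nonincreasing, and Eq. (15) gives $\rho\uparrow1+\beta$. Their product stays bounded below, so each gain has a positive limit. □
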